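# Finite-sample efficiency above one with a high breakdown point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robust estimators can be made almost as efficient as maximum likelihood in finite samples, for instance by the distance constraint of Maronna and Yohai. We ask whether the remaining loss can be removed altogether. In the normal linear model with $p$ coefficients and unknown scale, this is possible if and only if $p\ge3$. A distance-constrained James–Stein estimator then has a smaller mean squared error than least squares at every parameter value, and resists the replacement of nearly half of the data. We also determine the price. With $m$ outliers among $n$ observations, the maximum mean squared error of any estimator that never loses to least squares at the model must grow with the signal-to-noise ratio $R$ at least like $R^{4/(n-m-p+2)}$. One estimator attains this order for all $m$ in its breakdown range, leverage points included. For fixed designs we find the best constant. For multivariate location with unknown scatter, the optimal exponent is $4/(n-m-p+1)$.

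## 1 Introduction

Anscombe (1960) described a robust procedure as an insurance policy: some efficiency at the model is paid in exchange for protection against outliers. Much later work has gone into lowering this premium. In linear regression, MM-estimators (Yohai, 1987) combine a high breakdown point with any prescribed asymptotic efficiency below one. The estimators of Gervini and Yohai (2002) and Bondell and Stefanski (2013) have asymptotic efficiency one.

Maronna and Yohai (2013) argued that efficiency should be measured at the actual sample size, and robustness by the maximum mean squared error (MSE) under contamination. Their distance-constrained maximum likelihood (DCML) estimator moves from a robust fit towards the least squares estimator (LSE), and stops at a given Kullback–Leibler distance. Its simulated efficiencies reach 0.998. They cannot reach one, because a regression-equivariant estimator has the MSE of the LSE plus its own mean squared distance from the LSE.

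It is then natural to ask whether any premium has to be paid. Call an estimator *lossless* if, at the given sample size, its MSE under the normal model is at most that of the LSE for every parameter value. Can a lossless estimator be robust, and if so, how robust?

For $p\le2$ coefficients it cannot, by the classical admissibility argument. For $p\ge3$ we pay the premium out of the gain of James and Stein (1961). However, this gain vanishes as the signal-to-noise ratio $R$ grows, and a DCML constraint has a constant cost. We therefore let the radius of the constraint grow as a small power of the estimated $R$. With $m$ outliers, the maximum MSE is then of order at most
$$R^{4/(n-m-p+2)}$$
for large $R$ (Theorems 1 and 2). No lossless estimator has a smaller order (Theorem 3). For fixed designs we compute the optimal constant and show that distance-constrained estimators approach it (Theorem 4). The growth is very slow. For $n=100$, $p=5$ and $m=10$, the displayed factor doubles only when $R$ is multiplied by about $3.5\times10^6$.

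We have not found this question in earlier work. Recent results on efficiency and robustness concern asymptotic variances (Roy et al., 2026), or rates of error and of sensitivity (Dalalyan and Minasyan, 2022; Iverson et al., 2026). Shrinkage has been used to improve robust estimators asymptotically (Kim and White, 2001). James–Stein estimators are known to keep their advantage under spherically symmetric errors (Cellier et al., 1989), but one outlier breaks them down. The closest ideas are those of Efron and Morris (1972), who limit the distance between a shrinkage estimator and the usual one, and of Berger (1982), who uses the Stein effect as protection against a wrong prior. Our lower bounds use the method of Blyth (1951) and Brown (1971). The role of $(p-2)^2/R^2$ as the largest gain available for large $R$ goes back to Stein (1956).

Section 2 treats regression and Section 3 treats multivariate location. The results are theoretical: our initial estimators require a search over subsets, and we have not tuned the constants for practical use.

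## 2 Regression

Let $y_i=x_i'\beta+\sigma u_i$, $i=1,\dots,n$, where $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown and the $u_i$ are independent $N(0,1)$. Call $X$ the design matrix and put $W=X'X$. We consider two settings.

**(F)** The design is fixed, any $p$ of its rows are linearly independent, and outliers affect the responses.

**(R)** The $x_i$ are i.i.d. with a given distribution having finite second moments, and are independent of the errors. Outliers are arbitrary pairs $(x_i,y_i)$.

Choose coordinates so that $\mathrm EW=I$. Then squared Euclidean distance is proportional both to prediction error and to the Kullback–Leibler divergence. Put $R=|\beta|/\sigma$. The maximum MSE of an estimator $T$ under $m$ outliers is
$$M_m(T)=M_m(T;\beta,\sigma)=\sigma^{-2}\max_{|A|=n-m}\mathrm E\sup_{Z^*}|T(Z^*)-\beta|^2,$$
where $Z^*$ ranges over the samples that agree with the uncontaminated one on the index set $A$. Estimators are Borel functions, so these suprema are universally measurable. Call $b$ the LSE. Then $T$ is lossless if $M_0(T)\le M_0(b)$ for all $(\beta,\sigma)$.

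Fix an integer $m^*\ge1$ with $n-2m^*\ge p$. Let $X_A$ consist of the rows in $A$, and put
$$\ell_A=\lambda_{\min}(X_A'X_A)^{-1/2},\qquad \ell=\max\{\ell_A:|A|=n-2m^*\}.$$
We assume throughout that $\mathrm E\ell^4<\infty$. This is automatic in (F). For normal predictors it holds when $n-2m^*\ge p+4$, because the corresponding inverse Wishart matrices then have second moments.

We now define the estimator for $p\ge3$. Let $S$ be the residual sum of squares of $b$. Put $z=Wb$, $k=n-p$, $c=(p-2)/(k+2)$, and
$$J=b-\phi z,\qquad \phi=\frac{cS}{|z|^2+cS},$$
with $0/0=0$. This is a smooth James–Stein estimator, with the direction of shrinkage used by Berger (1976). Note that $|J-b|\le\sqrt{cS}/2$.

For $1\le j\le m^*$ put
$$\nu_j=n-j-p,\qquad a_j=\frac2{\nu_j+2}.$$
For $|A|=n-j$, let $b_A$ be the LSE computed from $A$ and let $s_A^2$ be its residual sum of squares. Given constants $K_j\ge1$, define
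$$t_A=s_A^{1-a_j}|b_A|^{a_j},\qquad \rho_A=2K_j(\ell_A+\sqrt c)\max(s_A,t_A).$$
Let $A_j$ minimize $s_A$ over the sets of size $n-j$, with ties broken in a fixed order. Thus $b_{A_j}$ is a least trimmed squares estimator (Rousseeuw and Leroy, 1987). Starting from $T_0=J$, apply the DCML step for $j=1,\dots,m^*$:
$$T_j=tT_{j-1}+(1-t)b_{A_j},\qquad t=\min\left(1,\frac{\rho_{A_j}}{|T_{j-1}-b_{A_j}|}\right).\tag{1}$$
The proposed estimator is $\hat\beta=T_{m^*}$. It is scale-equivariant, but not regression-equivariant.

### 2.1 Efficiency

Write $\chi_\nu$ for the square root of a chi-squared variable with $\nu$ degrees of freedom. Its distribution is
$$\mathrm P(\chi_\nu\in ds)=q_\nu e^{-s^2/2}\,d(s^\nu),\qquad q_\nu=\frac{2^{-\nu/2}}{\Gamma(\nu/2+1)}.\tag{2}$$
Put
$$\kappa=\frac{(p-2)^2k}{k+2},\qquad \omega=\mathrm E\max(1,\|W\|)^{-2}.$$
We have $\omega=1$ in (F), and $\omega\ge(p+1)^{-2}$ in (R) by Jensen's inequality. Let $H_j=\ell(\chi'_p+2\chi_j)$, where $\ell$ and the two $\chi$ variables are independent.

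**Theorem 1.** *Let $p\ge3$. Suppose that for each $j$*
$$K_j^{\nu_j}>\frac{2m^*q_{\nu_j}}{\kappa\omega}\binom nj\,\mathrm E\left[\chi_j^{\nu_j}H_j^2\,(p+H_j^2+\chi_j^2)\right].\tag{3}$$
*Then $M_0(\hat\beta)<M_0(b)$ for all $(\beta,\sigma)$.*

**Proof:** Take $\sigma=1$. We first bound the gain of $J$. Given $X$, the variables $z\sim N(W\beta,W)$ and $S\sim\chi_k^2$ are independent. Integration by parts, as in Stein (1981), gives
$$\mathrm E(b-\beta)'\phi z=\mathrm E\operatorname{div}_z(\phi z)\ge(p-2)\mathrm E\phi,$$
$$\mathrm E\phi^2|z|^2\le c\,\mathrm ES\phi=c\,\mathrm E(k\phi+2S\partial_S\phi)\le(p-2)\mathrm E\phi .$$
So the gain is at least $(p-2)\mathrm E\phi$. By Jensen's inequality,
$$\mathrm E(\phi\mid X)=ck\,\mathrm E\left(\frac1{|z|^2+c\chi^2_{k+2}}\Bigm|X\right)\ge\frac{ck}{|W\beta|^2+\operatorname{tr}W+p-2}.$$
Therefore
$$M_0(b)-M_0(J)\ge\frac{\kappa\omega}{R^2+2p}.\tag{4}$$

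Next we bound the cost of the constraints. Let $|A|=n-j$ and $\nu=\nu_j$. The orthogonal complement of the column space of $X$ contains the $\nu$-dimensional subspace $\mathcal E_A$ of its vectors that vanish outside $A$. Split the residual vector of $b$ as $e_A+v_A$, with $e_A\in\mathcal E_A$ and $v_A\perp\mathcal E_A$. Given $X$, the vectors $b,e_A,v_A$ are independent, and
$$|e_A|=s_A\sim\chi_\nu,\qquad |v_A|\sim\chi_j,\qquad S=s_A^2+|v_A|^2.$$
The difference $D_A=b_A-b$ is linear in $y$ and vanishes on the column space of $X$ and on $\mathcal E_A$. It is therefore a linear function of $v_A$. Moreover $|X_AD_A|^2=|y_A-X_Ab|^2-s_A^2\le|v_A|^2$. Hence
$$|D_A|\le\ell_A|v_A|,\qquad |J-b_A|\le(\ell_A+\sqrt c)(s_A+|v_A|).\tag{5}$$

Let $F_A$ be the event $|J-b_A|>\rho_A$. On this event (5) gives $K_j\max(s_A,t_A)<|v_A|$. Since $t_A^{\nu+2}=s_A^\nu|b_A|^2$, it follows that
$$K_j^\nu s_A^\nu\max(|v_A|^2,|b_A|^2)<|v_A|^{\nu+2}.$$
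Thus, by (2),
$$\mathrm P(F_A\mid X,b,v_A)\le\frac{q_\nu|v_A|^{\nu+2}}{K_j^\nu\max(|v_A|^2,|b_A|^2)}.\tag{6}$$

Put $H_A=\ell\,(|W^{1/2}(b-\beta)|+2|v_A|)$. We always have $|b_A-\beta|\le H_A$. On $F_A$ we also have $\sqrt S\le2|v_A|$, so by (5) every center used in (1) lies within $H_A$ of $\beta$. Now $\hat\beta$ is a convex combination of $J$ and these centers, and it equals $J$ if no $F_A$ occurs. Consequently
$$|\hat\beta-\beta|^2\le|J-\beta|^2+\sum_AH_A^2\,\mathrm I(F_A),$$
where the sum covers all sizes $n-1,\dots,n-m^*$. Using $R^2+2p\le2(p+H_A^2+|b_A|^2)$ and (6), we get
$$(R^2+2p)\,\mathrm EH_A^2\mathrm I(F_A)\le2q_\nu K_j^{-\nu}\,\mathrm E\left[|v_A|^\nu H_A^2(p+H_A^2+|v_A|^2)\right].$$
By (3), the right-hand sides add up to less than $\kappa\omega$. Comparison with (4) proves the theorem. ∎

**Remark:** The binomial coefficient in (3) does not force large constants. We have $\binom nj\le2^n$, $q_{\nu_j}\mathrm E\chi_j^{\nu_j}\le2^{n/2}$ and $\nu_j\ge(n-p)/2$. If $p$ is fixed and $\mathrm E\ell^4$ grows subexponentially in $n$, then $K_j=9$ satisfies (3) for all $j$ once $n$ is large.

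### 2.2 Robustness

The estimator does not need to know the number of outliers.

**Theorem 2.** *There is a constant $C$, not depending on $(\beta,\sigma)$, such that*
$$M_m(\hat\beta)\le C(1+R)^{4/(n-m-p+2)},\qquad m=1,\dots,m^*.$$

**Proof:** Let $A$ be the set of the $n-m$ unchanged observations. Put $r=|y_A-X_A\beta|$ and $a=a_m$. Here $\ell$ refers to the uncontaminated design.

Take $j\ge m$, and let $B=A_j$ be computed from the contaminated sample. Comparison with a subset of $A$ gives $s_B\le s_A\le r$. The set $A\cap B$ has at least $n-2m^*$ elements, and $|X_{A\cap B}(b_B-\beta)|\le s_B+r$. Therefore
$$\ell_B\le\ell,\qquad |b_B-\beta|\le2\ell r,\qquad s_B\le s_A.\tag{7}$$
Apply (7) with $j=m$ to bound $|T_m-\beta|$. The later steps in (1) only move towards points within $2\ell r$ of $\beta$, so they preserve this bound. We obtain
$$|\hat\beta-\beta|\le2\ell r+2K_m(\ell+\sqrt c)\,r^{1-a}\big(|\beta|+(1+2\ell)r\big)^a.\tag{8}$$
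The result follows because $r/\sigma\sim\chi_{n-m}$ is independent of $\ell$, and $2+2a<4$. ∎

We now show that neither the condition $p\ge3$ nor the exponent can be improved.

**Theorem 3.** *Let $T$ be any lossless estimator.*

*(a) If $p\le2$, then $T=b$ almost surely, and $M_1(T)=\infty$.*

*(b) For $1\le m\le m^*$ there are positive constants $C_1,\lambda_0$, not depending on $T$, with the following property. For $\lambda\ge\lambda_0$, the average of $M_m(T;\beta,1)$ over $\beta\sim N(0,\lambda^2I)$ is at least $C_1\lambda^{4/(n-m-p+2)}$.*

In particular, no lossless estimator satisfies $M_m\le C+o(R^{4/(n-m-p+2)})$. The proof needs only outliers whose errors are normal with a larger variance.

**Proof:** Put $g=T-b$, and let the error scale be $\tau$. Since $T$ is lossless, $\mathrm E|g|^2$ is bounded in $\beta$, and
$$\mathrm E|g|^2\le-2\,\mathrm Eg'(b-\beta).$$
The likelihood $L$ satisfies $(b-\beta)L=\tau^2W^{-1}\nabla_\beta L$. Let $w$ be Lipschitz with compact support, or the square root of a normal density. Integrate the last inequality against $w^2d\beta$ and integrate by parts. The Cauchy–Schwarz inequality and $\|W^{-1}\|\le\ell^2$ then give
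$$\int\mathrm E_{\beta,\tau}|g|^2\,w^2\,d\beta\le16\,\tau^4\,\mathrm E\ell^4\int|\nabla w|^2d\beta.\tag{9}$$

(a) Take $w=1$ on the unit ball. Let it decrease to zero at $|\beta|=N$, linearly in $|\beta|$ if $p=1$ and linearly in $\log|\beta|$ if $p=2$. The right side of (9) tends to zero as $N\to\infty$. The model distributions are mutually absolutely continuous, so $g=0$ almost surely. Finally, $b$ is unbounded as a function of $y_n$ when $x_n\ne0$, and Fubini's theorem gives $M_1(T)=\infty$.

(b) Fix $A$ of size $n-m$, put $\nu=\nu_m$, and let $1\le\tau\le\lambda$. Consider two distributions, both with $\beta\sim N(0,\lambda^2I)$. Under $P$, all errors have scale $\tau$. Under $Q$, they have scale 1 in $A$ and scale $\tau$ outside $A$; call their covariance matrix $\Delta$. The average in (b) is at least $\mathrm E_Q|T-\beta|^2$.

Given $X$, the vector $y$ is centered normal, with respective covariance matrices
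$$\Omega_P=\tau^2I+\lambda^2XX'\ \succeq\ \Omega_Q=\Delta+\lambda^2XX'.$$
So the density ratio of the data satisfies $dQ/dP\le(\det\Omega_P/\det\Omega_Q)^{1/2}$. We have
$$\det\Omega_P\le\tau^{2(n-p)}\lambda^{2p}\det(I+W),\qquad \det\Omega_Q\ge\tau^{2m}\lambda^{2p}\det(X_A'X_A).$$
Hence $dQ/dP\le\tau^\nu d$, where $d^2=\det(I+W)/\det(X_A'X_A)\ge1$. By (9),
$$\mathrm E_Q(|g|^2/d)\le4p\,\mathrm E\ell^4\,\tau^{\nu+4}/\lambda^2.$$
On the other hand,
$$\mathrm E_Q(|b-\beta|^2/d)\ge\gamma\tau^2,\qquad \gamma=\mathrm E\Big(d^{-1}\sum_{i\notin A}|W^{-1}x_i|^2\Big)>0.$$
Choose $\tau^{\nu+2}=\gamma\lambda^2/(16p\,\mathrm E\ell^4)$, which lies in the permitted range for large $\lambda$. The triangle inequality then yields $\mathrm E_Q|T-\beta|^2\ge\gamma\tau^2/4$, as required. ∎

### 2.3 Asymptotic results

In setting (F) the optimal constant can be found. We keep $n$ and $m$ fixed and let $R\to\infty$. Write $\nu=\nu_m$ and $a=a_m$. For $|A|=n-m$, the vector $D_A/\sigma$ has distribution $N(0,(X_A'X_A)^{-1}-I)$. Define
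$$G=\frac{2q_\nu}{(\nu+3)(\nu+4)}\sum_{|A|=n-m}\mathrm E|D_A/\sigma|^{\nu+4}.$$
Up to normalization, $|D_A|^2$ is Cook's distance for deleting the observations outside $A$.

**Theorem 4.** *In setting (F), let $p\ge3$ and $1\le m\le m^*$. Then*
$$\inf_{T\ \mathrm{lossless}}\ \limsup_{|\beta|/\sigma\to\infty}\frac{M_m(T;\beta,\sigma)}{R^{2a}}=\mathrm E\big(\chi_\nu^{2-2a}\big)\left(\frac{(n-p+2)\,G}{(n-p)(p-2)^2}\right)^a.$$
*The infimum is approached by a single DCML step from $J$, with center $b_{A_m}$ and radius*
$$\max(Ks_{A_m},\ \theta t_{A_m}),\tag{10}$$
*where $\theta$ decreases to $\theta_0=(G/\kappa)^{1/(\nu+2)}$ and $K=K(\theta)$ is large enough.*

The value stated is $\theta_0^2\,\mathrm E\chi_\nu^{2-2a}$. Both halves of the proof rest on a description of the rare samples in which some set of $n-m$ observations fits almost exactly.

Fix $A$ of size $n-m$, and put
$$\zeta=(b-\beta)/\sigma,\quad v=v_A/\sigma,\quad D=D_A/\sigma,\quad \xi=t_A/\sigma,\quad U=e_A/s_A.$$
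Then $b_A=\beta+\sigma(\zeta+D)$ and $(s_A/\sigma)^\nu=\xi^{\nu+2}\sigma^2/|b_A|^2$. The direction $U$ is uniform and independent of $(\zeta,v,\xi)$. By (2), the distribution of $(\zeta,v,\xi)$ is
$$R^{-2}h\,d\Lambda,\qquad h=\frac{|\beta|^2}{|b_A|^2}\,e^{-s_A^2/(2\sigma^2)},\tag{11}$$
where $\Lambda$ is the product of the standard normal distributions of $\zeta$ and $v$ with the measure $q_\nu\,d(\xi^{\nu+2})$. A beta integral gives
$$\sum_A\int(|D|-\theta\xi)_+^2\,d\Lambda=G\,\theta^{-(\nu+2)}.\tag{12}$$

Let $\mathcal U$ be the open set of the $(\zeta,v,\xi)$ for which $\xi>0$ and $v$ has a nonzero projection on $\mathcal E_B$ for every other set $B$ of size $n-m$. Its complement is $\Lambda$-null. Indeed, any $p+1$ rows of $X$ satisfy a linear relation with no zero coefficient, so $\mathcal E_B\not\subset\mathcal E_A$. As $R\to\infty$ we have, uniformly in $U$ and on compact subsets of $\mathcal U$,
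$$s_A/\sigma\to0,\qquad h\to1,\qquad (J-b)/\sigma\to0,\qquad A_m=A\ \text{eventually}.\tag{13}$$
The third statement follows from $|J-b|\le cS/|b|$. The fourth holds because $s_B/\sigma$ stays away from zero for $B\ne A$.

**Proof of the upper bound:** Take $\sigma=1$ and $\theta>\theta_0$, and call $T^K$ the estimator with radius (10). By (7), its error under contamination is at most
$$(2\ell+K)r+\theta s_A^{1-a}(R+2\ell r)^a.$$
Hence $\limsup M_m(T^K)/R^{2a}\le\theta^2\mathrm E\chi_\nu^{2-2a}$ for each $K$. It remains to find a $K$ for which $T^K$ is lossless.

Suppose there is none. By (4), for each integer $K$ there is a parameter value at which
$$(R^2+2p)\big(M_0(T^K)-M_0(J)\big)\ge\kappa.\tag{14}$$
Put $C_0=2(\ell+\sqrt c)$ and let $K\ge C_0$. If $A_m=A$ and $T^K\ne J$, then (5) gives
$$\max(Ks_A,\theta\xi)<C_0|v|,\qquad \max(|T^K-\beta|,|J-\beta|)\le|\zeta|+C_0|v|.\tag{15}$$
It follows that $M_0(T^K)-M_0(J)\to0$ uniformly in $\beta$ as $K\to\infty$. So $R\to\infty$ in (14). Pass to a subsequence along which $KR^{-2/\nu}\to K'\in[0,\infty]$.

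At each point of $\mathcal U$, the radius tends to $\rho=\max(K'\xi^{1+2/\nu},\theta\xi)$. By (13), $J-\beta\to\zeta$ and
$$T^K-\beta\to\zeta+g,\qquad g=(1-\rho/|D|)_+D.$$
The event $|b_A|<R/2$ makes an exponentially small contribution to (14). Outside it $h\le4$, and (15) provides the $\Lambda$-integrable bound
$$4(|\zeta|+C_0|v|)^2\,\mathrm I(\theta\xi<C_0|v|).$$
By (11) and dominated convergence, the left side of (14) therefore tends to $\sum_A\int(|g|^2+2\zeta'g)\,d\Lambda$. The cross term vanishes because $g$ does not depend on $\zeta$. By (12) the limit is at most $G\theta^{-(\nu+2)}<\kappa$, a contradiction. ∎

**Proof of the lower bound:** Let $T$ be lossless, with $\limsup M_m(T)/R^{2a}<\theta^2\mathrm E\chi_\nu^{2-2a}$. We must show that $\theta\ge\theta_0$.

Let $\psi\ge0$ be a nonzero smooth function with compact support in $\{(u_1,u_2):u_1>u_2\}$. Put
$$w(\beta,\sigma)=\psi(N^{-1}\log|\beta|,\ N^{-1}\log\sigma),$$
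and let $\Pi_N$ be the probability with density proportional to $w^2|\beta|^{-p}\sigma^{-1}$. On its support $R\to\infty$ uniformly as $N\to\infty$. We shall use the following property.

**(P)** The map $(\beta,\sigma)\mapsto(\beta+\sigma\eta,\ \xi\sigma)$ changes $\Pi_N$ by $o(1)$ in total variation, uniformly for $(\eta,\xi)$ in compact subsets of $\mathbb R^p\times(0,\infty)$.

To see this, note that the map preserves $d\beta\,d\sigma/\sigma$. On the support, it changes $|\beta|$ by a factor $1+o(1)$ and changes $w$ by $O(1/N)$. Finally, the integral of $|\beta|^{-p}\sigma^{-1}$ over the support has the same order, $N^2$, as the normalizing constant.

Define
$$\|g\|_N^2=\int R^2\sigma^{-2}\,\mathrm E|g|^2\,d\Pi_N,$$
with inner product $\langle\cdot,\cdot\rangle_N$. We bound $\|T-J\|_N$ from above using efficiency, and from below using robustness.

*Step 1: $\limsup_N\|T-J\|_N^2\le\kappa$.* The measure $R^2d\Pi_N$ has density proportional to $\pi=w^2|\beta|^{2-p}\sigma^{-3}$. Let $\mathrm E^*$ denote posterior expectation under $\pi$, and let $\nabla$ act on $\beta$. The likelihood is proportional to $\sigma^{-n}\exp\{-(S+|b-\beta|^2)/(2\sigma^2)\}$. Integration by parts gives
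$$\mathrm E^*\frac{b-\beta}{\sigma^2}=-\mathrm E^*\nabla\log\pi,\qquad \mathrm E^*\frac{|b-\beta|^2}{\sigma^2}=p-\mathrm E^*(b-\beta)'\nabla\log\pi,$$
$$\mathrm E^*\frac{S+|b-\beta|^2}{\sigma^2}=n+2-2\,\mathrm E^*\frac{\sigma\partial_\sigma w}{w}.$$
Write $J=b-cS\tilde b$, with $\tilde b=b/(|b|^2+cS)$. Since $c(k+2)=p-2$, these identities give $\mathrm E^*[(J-\beta)/\sigma^2]=\mathrm E^*\Upsilon$, where
$$\Upsilon=(p-2)\Big(\frac\beta{|\beta|^2}-\tilde b\Big)-\frac{2\nabla w}w-c\tilde b\Big((b-\beta)'\nabla\log\pi-\frac{2\sigma\partial_\sigma w}w\Big).$$

We claim that $\epsilon_N^2=\int|\beta|^2\mathrm E|\Upsilon|^2d\Pi_N$ tends to zero. Put $w_1=(|\beta||\nabla w|+\sigma|\partial_\sigma w|)/w$. Then
$$\int w_1^2\,d\Pi_N=O(N^{-2}),\qquad |(b-\beta)'\nabla\log\pi|\le|\zeta|\,(p+2w_1)/R.$$
Also, as $R\to\infty$,
$$\mathrm E\Big[(1+|\zeta|^2)\,\Big||\beta|\tilde b-\frac{\beta}{|\beta|}\Big|^2\Big]\to0,\qquad \mathrm E\frac{|\beta|^2}{|b|^2}\to1.$$
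These limits follow by dominated convergence on $|b|\ge|\beta|/2$. The complement contributes an exponentially small amount, since $|\tilde b|\le1/|b|$ and $|b|^{-2}$ is locally integrable for $p\ge3$. This proves the claim. It also shows that
$$\limsup_N\|b-J\|_N^2\le c^2k(k+2)=\kappa.$$

For every statistic $g$ of finite norm we now have $|\langle g,J-\beta\rangle_N|\le\epsilon_N\|g\|_N$. Expanding $\|T-\beta\|_N^2\le\|b-\beta\|_N^2$ around $J$ gives
$$\|T-J\|_N\le\|b-J\|_N+2\epsilon_N,$$
which completes Step 1.

*Step 2: the distance from $T$ to $b_A$.* Put $f_A=\sup|T(y^*)-b_A|/t_A$, the supremum being over the $y^*$ that agree with $y$ on $A$. This is a function of $y_A$, and we write it as $f_A(b_A,t_A,U)$. Let $\mathrm E_N$ denote expectation when its first two arguments have distribution $\Pi_N$ and $U$ is independent and uniform. We show that for every finite $K$,
$$\limsup_N\mathrm E_N\min(f_A,K)^2\le\theta^2.\tag{16}$$

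Put $\chi=s_A/\sigma$ and $\eta=(b_A-\beta)/\sigma$. The distribution of $\eta$ does not depend on the parameters. So the assumption on $T$ and the triangle inequality give, for all large $R$,
$$\mathrm E\Big[f_A^2\,\chi^{2-2a}\,(|b_A|/|\beta|)^{2a}\Big]\le\theta^2\,\mathrm E\chi^{2-2a}.\tag{17}$$
Define $\Pi_N'$ like $\Pi_N$, but from the function $\psi(u_1,au_1+(1-a)u_2)$. It also satisfies (P), and the map $(\beta,\sigma)\mapsto(\beta,\sigma^{1-a}|\beta|^a)$ carries it to $\Pi_N$.

Average (17) over $\Pi_N'$ and condition on $(\eta,\chi)$. By (P), the pair $(b_A,s_A)=(\beta+\sigma\eta,\sigma\chi)$ has distribution $\Pi_N'$ up to $o(1)$ in total variation. Hence $(b_A,t_A)$ has distribution $\Pi_N$ up to $o(1)$. Also $|b_A|/|\beta|\to1$. Replace $f_A$ by $\min(f_A,K)$ and apply Fatou's lemma along a subsequence attaining the limit superior. This gives (16).

*Step 3: the resulting loss of efficiency.* For a compact set $\mathcal K\subset\mathcal U$, put
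$$\Psi(f)=\int_{\mathcal K}(|D|-\xi f)_+^2\,d\Lambda.$$
This function is continuous, convex and nonincreasing on $[0,\infty)$, and vanishes beyond some $K$. We have $|T-J|\ge\sigma(|D|-\xi f_A)-|J-b|$, where $f_A$ is evaluated at $(\beta+\sigma(\zeta+D),\ \xi\sigma,\ U)$. Therefore (11), (13) and (P) give
$$\|(T-J)\,\mathrm I(A_m=A)\|_N^2\ge\mathrm E_N\Psi(\min(f_A,K))-o(1).$$
By Jensen's inequality and (16), the right side is at least $\Psi(\theta)-o(1)$.

The events $A_m=A$ are disjoint. Sum over $A$, let $N\to\infty$, and then let the compact sets exhaust the corresponding sets $\mathcal U$. Step 1 and (12) yield $\kappa\ge G\theta^{-(\nu+2)}$, that is, $\theta\ge\theta_0$. ∎

### 2.4 Breakdown point

Inequality (8) is deterministic. It holds for every vector $\beta$ and every data set with $\ell<\infty$, whatever the values of $(x_i,y_i)$ outside $A$. Hence $\hat\beta$ remains bounded when up to $m^*$ observations are replaced.

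In (F) we may take $m^*=[(n-p)/2]$, the largest number that a regression-equivariant estimator can resist (Rousseeuw and Leroy, 1987, Chapter 3). For normal random predictors we may take two fewer.

Without equivariance, a high breakdown point alone says little (Davies and Gather, 2005), which is one reason for working with $M_m$. However, (8) with $r=0$ also gives the exact fit property. If $n-m^*$ observations satisfy $y_i=x_i'\beta$, then $\hat\beta=\beta$, however far $\beta$ is from the origin.

## 3 Multivariate estimation

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$, with both parameters unknown. Write $|t|_\Sigma^2=t'\Sigma^{-1}t$ and $R=|\mu|_\Sigma$. Define $M_m$ as before, with loss $|T-\mu|_\Sigma^2$ and $m$ observations replaced arbitrarily. Now $T$ is lossless if $M_0(T)\le M_0(\bar x)$ for all $(\mu,\Sigma)$.

Fix $m\ge1$ with $n-2m\ge p+4$, and put $\nu=n-m-p$ and $\alpha=2/(\nu+1)$. Let $V$ be the matrix of centered sums of squares and products. Let $\bar x_A$ and $V_A$ be the corresponding statistics for a subset $A$. With $c$ as in Section 2, put
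$$J=\Big(1-\frac c{n|\bar x|_V^2+c}\Big)\bar x,\qquad \rho_A=K\max(1,|\bar x_A|_{V_A})^\alpha.$$
Let $B$ minimize $\det V_B$ over the sets of size $n-m$, as in the minimum covariance determinant estimator (Rousseeuw and Leroy, 1987). Define
$$\hat\mu=tJ+(1-t)\bar x_B,\qquad t=\min\left(1,\frac{\rho_B}{|J-\bar x_B|_{V_B}}\right).$$

**Theorem 5.** *(a) If $p\ge3$ and $K$ is large enough, then there is a constant $C$ such that for all $(\mu,\Sigma)$*
$$M_0(\hat\mu)<M_0(\bar x),\qquad M_m(\hat\mu)\le C(1+R)^{4/(n-m-p+1)}.$$

*(b) If $p\le2$, every lossless estimator equals $\bar x$ almost surely. If $p\ge3$, there is $C_1>0$ with the following property. For each large $\lambda$ there is a prior with $R\sim\lambda\chi_p$, under which every lossless estimator has average $M_m$ at least $C_1\lambda^{4/(n-m-p+1)}$.*

We use two standard facts (Muirhead, 1982, Section 3.2). Let $V$ be a $p\times p$ Wishart matrix with identity scale and $d\ge p$ degrees of freedom. If $O$ has $j$ orthonormal columns and is independent of $V$, then $(O'V^{-1}O)^{-1}$ is Wishart with $d-p+j$ degrees of freedom and is independent of $O$. If $p=2$, then $1/(V^{-1})_{11}\sim\chi^2_{d-1}$ and $V_{22}\sim\chi^2_d$ are independent.

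### 3.1 Efficiency

**Proof of the first inequality in (a):** The estimator is equivariant under nonsingular linear maps, so take $\Sigma=I$. The variable $S=|\bar x|^2/|\bar x|_V^2$ is $\chi^2_{n-p}$ and independent of $\bar x$. Thus the calculation leading to (4), with $b=z=\sqrt n\,\bar x$, gives
$$M_0(\bar x)-M_0(J)\ge\frac\kappa{n(nR^2+2p)}.$$
Also $|J-\bar x|^2\le cS\le c\operatorname{tr}V$.

Fix $A$ of size $n-m$. Let $F_A$ be the event $|J-\bar x_A|_{V_A}>\rho_A$, and put
$$H=1+|\bar x_A-\mu|+|\bar x-\bar x_A|+\sqrt{(1+c)\operatorname{tr}V}.$$
This variable has all moments, and its distribution does not depend on $\mu$. By convexity, as in Theorem 1, it suffices to prove that
$$\sup_\mu\,(1+R^2)\,\mathrm EH^2\mathrm I(F_A)\to0\quad\text{as }K\to\infty.\tag{18}$$

The vector $J-\bar x_A$ has length at most $H$ and lies in the plane spanned by $\bar x_A$ and $\bar x$. These two vectors are independent of $V_A$. Orthonormalize them in this order to obtain $O$, and put $\Omega=(O'V_A^{-1}O)^{-1}$. Then $\chi=((\Omega^{-1})_{11})^{-1/2}\sim\chi_\nu$ and $\chi'=\Omega_{22}^{1/2}\sim\chi_{\nu+1}$ are independent. We have $\det\Omega=(\chi\chi')^2$ and $\lambda_{\max}(\Omega)\le\operatorname{tr}V_A\le H^2$. Hence
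$$|\bar x_A|_{V_A}=|\bar x_A|/\chi,\qquad |J-\bar x_A|_{V_A}\le H^2/(\chi\chi').$$
So, with $Y=\chi^{1-\alpha}\chi'$, the event $F_A$ implies both
$$\chi\chi'<H^2/K\qquad\text{and}\qquad Y<\frac{H^2}{K|\bar x_A|^\alpha}.\tag{19}$$

Where $R<1$ or $|\bar x_A|<R/2$, we have $1+R^2\le5H^2$. By the first inequality in (19), the contribution of this case to (18) tends to zero uniformly in $\mu$.

For the remaining case, (2) gives
$$\mathrm P(Y<\epsilon)\le q_{\nu+1}\,\epsilon^{\nu+1}\,\mathrm E\chi^{-(\nu-1)}=C\epsilon^{\nu+1}.$$
Put $\tau=\operatorname{tr}V_A$ and $\tilde Y=Y/\tau^{1-\alpha/2}$. By spherical symmetry, $\tilde Y$ is independent of $\tau$, $\bar x_A$ and the observations outside $A$. These variables determine $H$. Since $\mathrm P(\tilde Y<\epsilon)\mathrm P(\tau\le1)\le\mathrm P(Y<\epsilon)$, the last bound also holds for $\tilde Y$, with another constant. The second inequality in (19) therefore gives
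$$\mathrm P(F_A\mid\tau,\ \bar x_A,\ (x_i)_{i\notin A})\le CK^{-\nu-1}H^{2\nu+2}\,\tau^{-\nu}\,|\bar x_A|^{-2}.$$
Here $\tau$ is chi-squared with $p(n-m-1)>2\nu$ degrees of freedom, so $\mathrm EH^{2\nu+4}\tau^{-\nu}<\infty$ by Hölder's inequality. In the present case $(1+R^2)/|\bar x_A|^2\le8$, and (18) follows. ∎

### 3.2 Robustness and breakdown point

**Proof of the second inequality in (a):** Again let $\Sigma=I$, and let $A$ be the set of unchanged observations. Put
$$N=1+\sum_{i\in A}|x_i-\mu|^2,\qquad \delta=\min\Big(1,\min_{A'\subset A,\ |A'|=n-2m}\det V_{A'}\Big),\qquad L=N^{p+1}/\delta.$$
Choose $A'\subset A\cap B$ of size $n-2m$. Then $V_B\succeq V_{A'}$ and $\det V_B\le\det V_A\le N^p$. Consequently
$$V_{A'}\preceq V_B\preceq(N^p/\delta)V_{A'},$$
and the eigenvalues of $V_B$ lie in $[1/L,L]$. For $i\in A'$, both $|x_i-\bar x_B|^2$ and $|x_i-\mu|^2$ are at most $L$. Hence $|\bar x_B-\mu|\le2L^{1/2}$, and
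$$|\hat\mu-\mu|\le2L^{1/2}+KL^{1/2+\alpha}(R+2)^\alpha.$$
This deterministic bound shows that $\hat\mu$ resists $m$ outliers at every sample in general position.

Each $\det V_{A'}$ is a product of independent chi-squared variables with at least four degrees of freedom. So $L$ has all moments of order less than two. Since $\alpha\le1/3$, the required bound on $M_m$ follows. ∎

**Proof of (b):** Put $g=T-\bar x$. For $p\le2$, fix $\Sigma=I$ and argue as in Theorem 3(a). For $p\ge3$, the proof of (9) shows that for each $\Sigma$,
$$\mathrm E|g|_\Sigma^2\le C/\lambda^2\quad\text{when }\mu\sim N(0,\lambda^2\Sigma).\tag{20}$$

Write $x_i=(w_i,y_i)\in\mathbb R^{p-1}\times\mathbb R$, and split $g=(g_1,g_2)$ in the same way. Generate the data by
$$w_i=\mu_1+z_i,\qquad y_i=\beta_0+\gamma'w_i+\sigma_iu_i,$$
with standard normal $z_i$ and $u_i$. Let $\lambda,\tau\ge1$, and independently take $\mu_1\sim N(0,\lambda^2I)$ and $\gamma\sim N(0,\tau^2I)$. We compare two distributions.

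- Under $P$, all $\sigma_i=\tau$, and $\beta_0\sim N(0,\lambda^2\tau^2)$.
- Under $Q$, $\sigma_i=1$ on a set $A$ of size $n-m$ and $\sigma_i=\tau$ elsewhere, and $\beta_0\sim N(0,\lambda^2)$.

For an observation with error scale $\sigma$, the covariance matrix satisfies $|g|_\Sigma^2=|g_1|^2+(g_2-\gamma'g_1)^2/\sigma^2$. Under either distribution, the parameters of the observations in $A$ satisfy $\mu\mid\Sigma\sim N(0,\lambda^2\Sigma)$, so $R\sim\lambda\chi_p$.

Put $Y=|g_1|^2+g_2^2/\tau^2$. Under $P$ we have $g_2^2\le(\tau^2+|\gamma|^2)|g|_\Sigma^2$. Applying (20) for each $\gamma$ gives $\mathrm E_PY\le C/\lambda^2$.

Let $Z$ have rows $z_i'$, and put $\tilde Z=\mathbf 1\mu_1'+Z$. Given $(\mu_1,Z)$, the vector $y$ is centered normal, with covariance matrices
$$\Omega_P=\tau^2(I+\lambda^2\mathbf{11}'+\tilde Z\tilde Z')\ \succeq\ \Omega_Q=\Delta+\lambda^2\mathbf{11}'+\tau^2\tilde Z\tilde Z',$$
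where $\Delta$ is as in Theorem 3. Since $\tilde Z\tilde Z'\preceq2|\mu_1|^2\mathbf{11}'+2ZZ'$, we have
$$\det\Omega_P\le\tau^{2n}(1+n\lambda^2+2n|\mu_1|^2)\det(I+2ZZ').$$
Also, as in Theorem 3,
$$\det\Omega_Q\ge\tau^{2(m+p-1)}\lambda^2\det\big([\mathbf 1,Z_A]'[\mathbf 1,Z_A]\big).$$
Thus the density ratio of $(\mu_1,Z,y)$ satisfies $dQ/dP\le\tau^{\nu+1}d$, where $d$ is a fixed, almost surely finite function of $(\mu_1/\lambda,Z)$. Its distribution does not depend on $\lambda$ or $\tau$.

Choose $\tau^{\nu+1}=\epsilon\lambda^2$, with $0<\epsilon\le1$ and $\lambda\ge\epsilon^{-1/2}$. Then $\mathrm E_Q(Y/d)\le C\epsilon$. So $Y\to0$ in $Q$-probability as $\epsilon\to0$, uniformly in $\lambda$ and $T$. Under $Q$,
$$\frac{|T-\mu|_\Sigma}\tau\ge\Big|\frac1{n\tau}\sum_i\sigma_iu_i\Big|-\Big(1+\frac{|\gamma|}\tau\Big)\sqrt Y.$$
The first term is the absolute value of a centered normal variable with variance at least $m/n^2$. For a sufficiently small fixed $\epsilon$, the right side therefore exceeds a positive constant with probability at least $1/2$. Hence $\mathrm E_Q|T-\mu|_\Sigma^2$ is at least a constant multiple of $\tau^2$, which is a constant multiple of $\lambda^{4/(\nu+1)}$. ∎
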